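\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\na}{\nabla}
\newcommand{\ep}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\cI}{\mathcal{I}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pf}[1]{\noindent\textit{Proof of Lemma~\ref{#1}.}}
\newcommand{\done}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{Coordinate Descent on the Spectrahedron with a Nearly Optimal Number of Gradient--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Polyhedral coordinate descent treats the vertices of a polytope as coordinates, so it needs the vertices to be few. We develop a method of this kind for the $d\times d$ positive semidefinite matrices of unit trace, a set with infinitely many extreme points. The method, SpecCD, builds its iterates from rank-one matrices. Each of its queries asks for one gradient--vector product and one directional derivative. For a convex objective that is $L$-smooth in the nuclear norm, it reaches accuracy $\ep$ with probability $3/4$ after $\Ot(d+\sqrt{dL/\ep})$ queries. The initial gap enters only through logarithms, and no eigengap, low-rank or growth condition is needed. Accuracy $L/d$ thus costs the equivalent of polylogarithmically many full gradients, against about $\sqrt d$ for the Frank-Wolfe and accelerated gradient methods. For objectives whose gradient also has norm at most $L$, we show that the randomized complexity in this query model is $\min\{K^{3/2},\,d+\sqrt{dK},\,d^3\}$ up to logarithmic factors, where $K=L/\ep$. For $\log^2 d\lesssim K\le d^2$ the deterministic complexity is $d\sqrt K$ up to such factors, so no deterministic cyclic rule can match SpecCD. These bounds count queries. SpecCD also performs dense $d\times d$ linear algebra that does not involve the objective.
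\end{abstract}

\section{Introduction}

Coordinate descent (CD) replaces one expensive gradient step by many cheap steps, and for problems with separable constraints this exchange can provably save work \cite{Nes12}. Mazumder and Wang \cite{MW23} carried the idea to a polytope with $M$ vertices. Their PolyCD method and its away-step variant visit the vertices in turn and move along the line through the current vertex. After $t$ passes the error is $O(M/t)$, with a constant depending on the smoothness of the objective and the diameter of the polytope.

Both the length of a pass and this bound grow with $M$. This excludes one of the main domains of extreme-point methods, the \emph{spectrahedron}, which is the feasible set of
\begin{equation}\label{problem}
\min~ f(X)\quad\text{s.t.}\quad X\in S:=\{X\in\Sym^d : X\succeq0,\ \tr X=1\}.
\end{equation}
Here $\Sym^d$ is the space of symmetric $d\times d$ matrices, and $f$ is convex and smooth. The extreme points of $S$ are the matrices $uu^\T$ with $\|u\|=1$, and no finite list of them is enough. Already for $d=2$ the set $S$ is a disk, and steps toward finitely many boundary points never leave a polygon.

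Cheap steps are nevertheless available. Consider
\begin{equation}\label{example}
f(X)=\frac1n\sum_{j=1}^n g_j(a_j^\T Xa_j),\qquad a_j\in\R^d .
\end{equation}
Forming $\na f(X)$ directly takes $O(nd^2)$ operations. If the numbers $a_j^\T Xa_j$ are stored, then a product $\na f(X)u$ takes $O(nd)$ operations, and so does updating these numbers after a rank-one change of $X$. These two operations are the analogues of a partial derivative and a coordinate update, and $d$ of them make up one pass. We ask how many are needed to solve \eqref{problem}.

Let $L$ be the smoothness constant of $f$, let $\ep$ be the target accuracy, and put $K=L/\ep$. We propose a \emph{spectrahedral coordinate descent method (SpecCD)} that needs $\Ot(d+\sqrt{dK})$ queries of this kind (Theorem~\ref{thm:main}). This amounts to $\Ot(1+\sqrt{K/d})$ passes, so the dimension appears in the denominator. For objectives that also satisfy $\|\na f\|\le L$, we determine the randomized query complexity for all large $d$ and $K$ (Theorem~\ref{thm:rand}). Table~\ref{table} shows the outcome. SpecCD is optimal up to logarithmic factors for $d^{2/3}\le K\le d^5$, and it saves a factor of $\sqrt d$ throughout $d\le K\le d^4$. We also show that for $\log^2 d\lesssim K\le d^2$ no deterministic method improves on full gradients by more than logarithmic factors (Theorem~\ref{thm:det}).

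\begin{table}[h]
\centering
\caption{Randomized query complexity of \eqref{problem} when $\|\na f\|\le L$, up to logarithmic factors.}\label{table}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Range of $K=L/\ep$ & Earlier upper bound & Complexity & Attained by\\ \hline
$K\le d^{2/3}$ & $K^{3/2}$ & $K^{3/2}$ & Frank-Wolfe\\
$d^{2/3}\le K\le d$ & $K^{3/2}$ & $d$ & SpecCD\\
$d\le K\le d^5$ & $\min\{d\sqrt K,d^3\}$ & $\sqrt{dK}$ & SpecCD\\
$K\ge d^5$ & $d^3$ & $d^3$ & cutting planes\\ \hline
\end{tabular}
\end{table}

\subsection{Related literature}

\subsubsection{Frank-Wolfe and full-gradient methods}\label{sec:fw}
The Frank-Wolfe (FW) method solves \eqref{problem} in $O(K)$ rank-one steps \cite{Haz08,Jag13}. Each step needs an extreme eigenvector of the gradient to additive accuracy of order $\ep$. When $\|\na f\|\le L$, the Lanczos method finds one with $\Ot(\sqrt K)$ products \cite{KW92}, for a total of $\Ot(K^{3/2})$. The accelerated gradient method with the matrix entropy uses $O(\sqrt{K\log d})$ full gradients \cite{Nes07}. The center of gravity method uses $O(d^2\log K)$ of them \cite{Bub15}. These are the best earlier bounds that we know for the general smooth class. Faster FW variants, such as \cite{AHHL17,Gar26}, assume more about $f$ or its minimizers. Counting gradient--vector products and rank-one updates follows the primitives used in \cite{YTFUC21}.

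\subsubsection{Coordinate descent methods}
Random conic pursuit \cite{KRJ10} is an early method that searches along random rank-one matrices. The accelerated CD method of \cite{HKR20} allows nonseparable constraints, but its bound does not improve on full gradients in general. For unconstrained problems with Euclidean smoothness, Gorbunov, Dvurechensky and Gasnikov \cite{GDG22} gain a square root of the dimension by combining random directions with an $\ell_1$ proximal setup. Our gain has a similar origin: the variance of a gradient sample is charged to the decrease of the objective. In \eqref{problem} the gradient need not vanish at the optimum, and the constraint can block the decrease. Our main task is to restore this accounting for the semidefinite cone.

We borrow several other ideas. Descent steps and mirror steps are coupled as in \cite{AO17}, through a line search as in \cite{NGGD21}. The Lieb--Thirring inequality is applied to a power potential as in \cite{LS15}. Our outer loop is a long-step barrier method, and its invariant is a matrix form of the $\ell_1$ stability of the central path. Jiang, Kyng and Z\"ocklein \cite{JKZ26} recently combined that stability with coordinate mirror descent to solve linear programs.

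\subsubsection{Lower bounds}
Lower bounds on matrix--vector products are known for eigenvector problems and low-rank approximation \cite{SAR18,BHSW20,BN23,Zha26}. The term $K^{3/2}$ reflects the same phenomenon: many extreme eigenvectors cost more than one. We need it down to $d\approx K^{3/2}$, and derive it from the Wishart lemma of \cite{BHSW20}. The terms $\sqrt{dK}$ and $d^3$ come from a reduction to a theorem of Dorn et al.\ \cite{Dorn26} on function-value queries. The deterministic bound adapts the smoothed maximum of \cite{GN15}, with queries grouped into blocks as in \cite{Wu26}.

\subsection{Notations and preliminaries}\label{sec:prelim}
Throughout, $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The nuclear and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$, and $\la A,B\ra=\tr(A^\T B)$. The function $f$ is convex on $S$ and differentiable on a neighborhood of $S$ in $\Sym^d$. It is \emph{$L$-smooth} if
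\[
\|\na f(X)-\na f(X')\|\le L\|X-X'\|_*\qquad\text{for all }X,X'\in S .
\]
Smoothness in the Frobenius norm implies this condition with the same $L$. We fix a minimizer $X^*$ of \eqref{problem} and put $f^*=f(X^*)$.

A \emph{query} submits a vector $u\in\R^d$, a point $X\in S$ and a direction $D\in\Sym^d$. It returns
\[
\na f(X)u,\qquad \la\na f(X),D\ra,\qquad f(X).
\]
Both $X$ and $D$ must be \emph{admissible}: they must be linear combinations of the matrices $u_iu_i^\T$, where the $u_i$ are the vectors submitted so far, including the current one. A method therefore pays for its rank-one updates as well as for its products. The full gradient at any point of $S$ costs at most $2d$ queries, of which $d$ submit the eigenvectors of the point. Computation that does not involve $f$ is not counted, and the output may be any point of $S$.

Section~\ref{sec:alg} describes SpecCD and states its guarantee. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:app} gives applications. The proofs are in the appendices.

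\section{Spectrahedral coordinate descent algorithm (SpecCD)}\label{sec:alg}

The input consists of $L$, a bound $\Delta_0\ge f(I/d)-f^*$, and an accuracy $\ep\in(0,\Delta_0)$. Put $\Delta_t=(15/16)^t\Delta_0$, and let $N$ be the least integer with $\Delta_N\le\ep$. The method makes $N$ outer iterations, with the parameters
\[
\Lambda=N+65,\quad \ell=8\log(\Lambda d),\quad J=\lceil\log_2(2d)\rceil,\quad
\delta=\frac1{12N},\quad p=\Big\lceil8\log(2d)+\frac{17}\delta\Big\rceil .
\]
Note that $\ell\ge16$. Outer iteration $t$ also uses
\[
\mu=\frac{\Delta_t}{64d},\quad H=\frac{128L}{d\Delta_t}+\ell^2\Lambda,\quad V=256J\Lambda Hd^2,\quad
\eta=\frac1{2p\sqrt V},\quad T=\lceil120p\sqrt V\rceil .
\]

\paragraph{The rescaled problem.}
Outer iteration $t$ starts from a positive definite $X^t\in S$. Define
\begin{equation}\label{param}
B=((X^t)^{-1}+dI)^{-1},\quad C=I+dX^t,\quad X(Y)=X^t+B^{1/2}YB^{1/2}-\la B,Y\ra X^t .
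\end{equation}
Adding $\alpha vv^\T$ to $Y$ moves $X(Y)$ along $uu^\T-X^t$, where $u$ is the unit vector parallel to $B^{1/2}v$. These are the toward and away directions of \cite{MW23}, taken at $X^t$. Let
\begin{equation}\label{defF}
\begin{gathered}
E(Y)=\exp(-\ell(Y+C/8)),\qquad \Phi(Y)=\tr E(Y)+256\Lambda d\,\la B,Y\ra^2,\\
F(Y)=f(X(Y))/\mu-\log\det X(Y)+\Phi(Y).
\end{gathered}
\end{equation}
The function $F$ is convex on $\Omega=\{Y: Y\succeq-3C/8,\ |\la B,Y\ra|\le1/8\}$. The penalty $\Phi$ will keep the iterates away from the boundary of $\Omega$, so that both signs of $\alpha$ are always allowed.

\paragraph{The coordinate step.}
Suppose $\Phi(Y)\le\Lambda d$, and write $G=\na F(Y)$. The curvature of $F$ along $vv^\T$ is controlled by $v^\T Pv$, where
\[
P=HI+\ell^2E(Y),\qquad \tr P\le2Hd .
\]
Let $q_1,\dots,q_d$ be orthonormal eigenvectors of $P$, and put $h_j=2^jH$. The \emph{level} of $q_i$ is the index $j(i)\in\{1,\dots,J\}$ for which its eigenvalue lies in $[h_{j(i)-1},h_{j(i)})$. Let $\Pi_j$ be the orthogonal projector onto the span of the $q_i$ with $j(i)\le j$. Thus $\Pi_0=0$ and $\Pi_J=I$.

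For each $j$ with $\Pi_j\ne0$, we run the power method of Lemma~\ref{lem:power} on $\Pi_jG\Pi_j$, with failure probability $\delta/(J(T+\Lambda d))$. It returns a unit vector $v_j$ in the range of $\Pi_j$. We say that it \emph{succeeds} if $|v_j^\T Gv_j|\ge\|\Pi_jG\Pi_j\|/2$. We then take the index $j$ that maximizes $(v_j^\T Gv_j)^2/h_j$ and set
\begin{equation}\label{step}
v=v_j,\qquad \rho=\frac{(v^\T Gv)^2}{4h_j},\qquad
\alpha=-\operatorname{sign}(v^\T Gv)\sqrt{\min\{\rho,1\}/h_j}.
\end{equation}

\paragraph{The gradient sample.}
We draw an index $i$ with probability $\pi_i$ proportional to $h_{j(i)}$, and set
\begin{equation}\label{sample}
w_i=\tfrac12(\Pi_{j(i)}+\Pi_{j(i)-1})Gq_i,\qquad \widehat G=(q_iw_i^\T+w_iq_i^\T)/\pi_i .
\end{equation}
The samples are accumulated in a matrix $\Theta$, which determines the target of the next line search through
\begin{equation}\label{defW}
\Psi(\Theta)=\tr[(I+\Theta)^p+(I-\Theta)^p],\qquad
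W(\Theta)=\frac{(I+\Theta)^{p-1}-(I-\Theta)^{p-1}}{\Psi(\Theta)} .
\end{equation}
We use a polynomial in place of the usual matrix exponential so that each sample changes the numerator of $W$ by a matrix of low rank.

\begin{algorithm}[H]
\caption{Spectrahedral coordinate descent (SpecCD) for problem \eqref{problem}}\label{alg}
\begin{algorithmic}
\STATE Start from $X^0=I/d$.
\STATE For $t=0,\dots,N-1$:
\STATE \quad Define $X(\cdot)$ and $F$ by \eqref{param} and \eqref{defF}. Set $Y'=0$, $\Theta=0$ and $\cI=\emptyset$.
\STATE \quad For $k=1,2,\dots$, as long as $|\cI|<T$ and $\|\Theta\|\le1/2$:
\STATE \qquad Set $Z_k=-240d\,W(\Theta)$. By bisection (Lemma~\ref{lem:search}), find $Y_k\in[Y',Z_k]\cap\Omega$ with
\begin{equation}\label{search}
F(Y_k)\le F(Y'),\qquad \la\na F(Y_k),Y_k-Z_k\ra\le1 .
\end{equation}
\STATE \qquad Compute $v$, $\rho_k$ and $\alpha$ at $Y_k$ by \eqref{step}. Set $Y'=Y_k+\alpha vv^\T$.
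\STATE \qquad If $\rho_k\le1$, draw $\widehat G_k$ at $Y_k$ by \eqref{sample}, add $\eta\widehat G_k$ to $\Theta$, and add $k$ to $\cI$.
\STATE \quad Set $X^{t+1}=|\cI|^{-1}\sum_{k\in\cI}X(Y_k)$.
\STATE Return $X^N$.
\end{algorithmic}
\end{algorithm}

As a safeguard, the method stops and returns $X^t$ if $\Phi(Y_k)>\Lambda d$ or $k>T+\Lambda d$. The proof shows that this can happen only after an earlier outer iteration has failed.

\subsection{Convergence guarantees}

\begin{theorem}\label{thm:main}
(Accelerated rate) Suppose $f$ is convex and $L$-smooth on $S$, $f(I/d)-f^*\le\Delta_0$, and $0<\ep<\Delta_0$. Then Algorithm~\ref{alg} has the following properties.

(1) With probability at least $3/4$, its output $\widehat X\in S$ satisfies $f(\widehat X)-f^*\le\ep$.

(2) Every run makes $\Ot(d+\sqrt{dL/\ep})$ queries, where $\Ot$ hides a fixed power of $\log(2d(L+\Delta_0)/\ep)$.
\end{theorem}

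Keeping the best of $O(\log(1/\beta))$ independent runs reduces the failure probability to $\beta$. The size of the gradient enters only through $\log\Delta_0$, whereas the Lanczos bound for FW grows with $\sqrt{\|\na f\|/\ep}$.

The bound arises as follows. A coordinate step lowers $F$ by at least $\min\{\rho,1\}$, and $F$ can fall by only $\Ot(d)$ in total. The sample \eqref{sample} uses the same levels as the step, and for this reason its matrix variance is $\Ot(Hd\rho)$. The total variance in an outer iteration is therefore $\Ot(Hd^2)$, however many samples are drawn. We compete with a point of nuclear norm $O(d)$, so the regret is $\Ot(d^2\sqrt H)$. After $\Ot(d\sqrt H)=\Ot(d+\sqrt{dL/\Delta_t})$ samples the average regret is at most $d$, which is enough to reduce the gap by a constant factor.

Each query is accompanied by $O(1)$ products and eigendecompositions of $d\times d$ matrices, which we take to be exact. We have not optimized this side computation, the constants or the logarithms, and we make no claim about practical speed.

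\section{Optimality of SpecCD}\label{sec:lower}

Consider the convex $L$-smooth functions with $\|\na f(X)\|\le L$ on $S$. Let $Q(d,K)$ be the least budget of queries with which a randomized method reaches accuracy $L/K$, with probability at least $3/4$, for each such function. By scaling, this number does not depend on $L$. Define $Q_{\rm det}(d,K)$ in the same way for deterministic methods.

\begin{theorem}\label{thm:rand}
(Randomized methods) There are absolute constants $c,c_0>0$ such that for all $d,K\ge c_0$,
\[
c\le\frac{Q(d,K)}{\min\{K^{3/2},\ d+\sqrt{dK},\ d^3\}}\le\log^{c_0}(dK).
\]
\end{theorem}

The hard instances are quadratics that are smooth in the Frobenius norm. Hence the same characterization holds for that smaller class. Note the plateau in Table~\ref{table}: up to logarithmic factors, accuracy $L/d$ costs no more than accuracy $L/d^{2/3}$.

PolyCD is deterministic, and one may ask for a cyclic version of SpecCD. The next result rules this out, even if the extreme points are chosen adaptively.

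\begin{theorem}\label{thm:det}
(Deterministic methods) There are absolute constants $c,c_0>0$ such that for $d\ge c_0$ and $c_0\log^2d\le K\le d^2$,
\[
c\,d\sqrt K/\log d\ \le\ Q_{\rm det}(d,K)\ \le\ c_0\,d\sqrt{K\log d}.
\]
\end{theorem}

\section{Applications}\label{sec:app}

\subsection{Losses of rank-one measurements}
Objectives of the form \eqref{example} arise in phase retrieval, covariance estimation and metric learning. If $\|a_j\|\le1$ and each $g_j$ is convex with a $1$-Lipschitz derivative, then $L=1$ is valid. We store the $n$ measurements of the few matrices that Algorithm~\ref{alg} maintains, so a query costs $O(nd)$ operations. Charging $O(d^3)$ for an eigendecomposition, the total cost is $\Ot((nd+d^3)(d+\sqrt{d/\ep}))$. For $n\ge d^2$ and $\ep\ge1/d$ this is $\Ot(nd^2)$. Up to logarithmic factors, that is the cost of forming a single gradient with classical matrix multiplication.

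\subsection{Optimization on the nuclear-norm ball}
Let $d=m+n$, and let $X_{12}$ be the upper right $m\times n$ block of $X$. The map $X\mapsto2X_{12}$ sends $S$ onto the unit nuclear-norm ball of $\R^{m\times n}$ \cite{JS10}, and it does not increase nuclear norms. If $g$ is convex and $L$-smooth on that ball, then $f(X)=g(2X_{12})$ is convex and $L$-smooth on $S$. A product with $\na f$ is one product with $\na g$ and one with its transpose. Theorem~\ref{thm:main} gives a bound of $\Ot(m+n+\sqrt{(m+n)L/\ep})$ queries.

\subsection{Semidefinite feasibility}
Consider minimizing $\max_{j\le n}(\la A_j,X\ra-b_j)$ over $S$, where $\|A_j\|\le1$. The softmax approximation with error $\ep/2$ has $L=2\ep^{-1}\log n$ and $\Delta_0=2$. SpecCD therefore needs $\Ot(d+\sqrt d/\ep)$ queries. Each multiplies a vector by a weighted sum of the $A_j$ and evaluates the forms $u^\T A_ju$. For $\ep\ll d^{-2/5}$ this improves on the $\Ot(\ep^{-5/2})$ such operations of \cite{CDST19}, and on the $\Ot(d/\ep)$ of smoothing with full gradients \cite{Nes07}.

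\appendix

\section{Proof of Theorem~\ref{thm:main}}

We say that $X^t$ is \emph{good} if
\begin{equation}\label{good}
X^t\succeq2^{-t}I/d,\qquad f(X^t)-f^*\le\Delta_t,\qquad \la(X^t)^{-1},X^*\ra\le472d .
\end{equation}
The point $X^0$ is good. We first prove four lemmas about a fixed outer iteration. They use the relations $B\preceq X^t$, $B\preceq I/d$, $C\succeq I$ and $B^{1/2}CB^{1/2}=X^t$.

\begin{lemma}\label{lem:domain}
(1) If $Y\in\Omega$, then $X(Y)\in S$ and $X(Y)\succeq X^t/2$.

(2) If $\Phi(Y)\le\Lambda d$ and $\|U\|\le1/16$, then $Y+U\in\Omega$.

(3) If $X^t$ is good, then $F(Y)-F(0)\ge\Phi(Y)-\Lambda d$ for all $Y\in\Omega$.
\end{lemma}
\pf{lem:domain}
(1) We have $\tr X(Y)=1$ and $X(Y)\succeq(1-\frac18-\frac38)X^t$.

(2) From $\|E(Y)\|\le\Lambda d$ we get $Y+C/8\succeq-I/8$, so $Y\succeq-C/4$. The second term of $\Phi$ gives $|\la B,Y\ra|\le1/16$. Finally, $U\succeq-C/16$ and $|\la B,U\ra|\le\|U\|\tr B\le1/16$.

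(3) We have $(f(X(Y))-f(X^t))/\mu\ge-64d$. Since $\det X(Y)\le d^{-d}$ and $\det X^t\ge2^{-td}d^{-d}$, the barrier term falls by at most $td\le Nd$. Also $\Phi(0)\le d$. Adding the three bounds proves the claim.
\done

\begin{lemma}\label{lem:descent}
Suppose $\Phi(Y)\le\Lambda d$, and let $G=\na F(Y)$.

(1) If $\|v\|=1$ and $|\alpha|\le1/\ell$, then $F(Y+\alpha vv^\T)\le F(Y)+\alpha v^\T Gv+\alpha^2v^\T Pv$.

(2) If $\|U\|_*\le1/\ell$, then $F(Y+U)\le F(Y)+\la G,U\ra+2Hd\|U\|_*^2$.

(3) The step \eqref{step} stays in $\Omega$ and lowers $F$ by at least $\min\{\rho,1\}$.
\end{lemma}
\pf{lem:descent}
(1) The segment from $Y$ to $Y+\alpha vv^\T$ lies in $\Omega$ by Lemma~\ref{lem:domain}(2). Along it, $X(\cdot)$ moves by $\alpha D$, where $D=B^{1/2}vv^\T B^{1/2}-(v^\T Bv)X^t$. We bound the remainder of each term of $F$ after its linearization.

Since $\|D\|_*\le2/d$, the remainder of $f/\mu$ is at most $2L\alpha^2/(\mu d^2)=128L\alpha^2/(d\Delta_t)$. For $X\succeq X^t/2$, the second derivative of $-\log\det$ at $X$ along $D$ is
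\[
\tr(X^{-1}DX^{-1}D)\le4\|(X^t)^{-1/2}D(X^t)^{-1/2}\|_F^2\le4(1+d^{-1/2})^2\le16 .
\]
So the barrier has remainder at most $8\alpha^2$. The quadratic part of $\Phi$ has remainder $256\Lambda d(v^\T Bv)^2\alpha^2\le128\Lambda\alpha^2$. These three remainders sum to at most $H\alpha^2$. For the last term, inequality \eqref{GT} and $e^x\le1+x+x^2$ for $|x|\le1$ give
\[
\tr E(Y+\alpha vv^\T)-\tr E(Y)\le(e^{-\ell\alpha}-1)\,v^\T E(Y)v\le(-\ell\alpha+\ell^2\alpha^2)\,v^\T E(Y)v .
\]
Its remainder is thus at most $\alpha^2\ell^2v^\T E(Y)v$, which proves (1).

(2) The matrix $U$ is a convex combination of matrices $\pm\|U\|_*vv^\T$ with $\|v\|=1$. Apply (1), the convexity of $F$, and $\|P\|\le2Hd$.

(3) Put $m=\min\{\rho,1\}$. We have $|\alpha|\le H^{-1/2}\le1/\ell$ and $v^\T Pv\le h_j$. By (1), $F$ falls by at least $2\sqrt{\rho m}-m\ge m$.
\done

\begin{lemma}\label{lem:search}
Let $Y'\in\Omega$, $Z\in\Sym^d$ and $\kappa=\max\{1,\|Z-Y'\|_*\}$. There is a procedure that evaluates $O(\log(Hd\kappa))$ directional derivatives of $F$, all at points of $[Y',Z]\cap\Omega$, and returns a point $Y$ of that set. If $X^t$ is good and $F(Y')\le F(0)$, then $F(Y)\le F(Y')$ and $\la\na F(Y),Y-Z\ra\le1$.
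\end{lemma}
\pf{lem:search}
Write $Y(s)=Y'+s(Z-Y')$ and $\phi(s)=F(Y(s))$. Call $s$ \emph{descending} if $Y(s)\in\Omega$ and $\phi'(s)<0$. By convexity, a descending $s\ge0$ has $\phi(s)\le\phi(0)$. If $1$ is descending, return $Z$, which has both properties.

Otherwise start from $[a,b]=[0,1]$. Replace $a$ by the midpoint if the midpoint is descending, and replace $b$ by it if not. Stop when $w:=b-a\le1/(8Hd\kappa^2)$, and return $Y=Y(a)$.

We have $\phi(a)\le\phi(0)$, so $\Phi(Y)\le\Lambda d$ by Lemma~\ref{lem:domain}(3). Since $2w\kappa\le1/\ell$, the points $Y(b)$ and $Y(a+2w)$ lie in $\Omega$. As $b$ is not descending, $\phi'(b)\ge0$. Convexity and Lemma~\ref{lem:descent}(2) now give
\[
\phi(a)+w\phi'(a)\le\phi(b)\le\phi(a+2w)\le\phi(a)+2w\phi'(a)+8Hd\kappa^2w^2 .
\]
Hence $-\phi'(a)\le1$, and $\la\na F(Y),Y-Z\ra=-(1-a)\phi'(a)\le1$.
\done

The next lemma ties the variance of the sample to the progress of the coordinate step.

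\begin{lemma}\label{lem:variance}
Suppose $\Phi(Y)\le\Lambda d$ and all runs of the power method at $Y$ succeed. Then the sample \eqref{sample} satisfies
\[
\E\widehat G=G,\qquad \|\widehat G\|\le32d\sqrt{H\rho},\qquad \E\widehat G^2\preceq256JHd\rho\,I .
\]
Moreover, $\E\la\widehat G,U\ra^2\le256JHd\rho\,\|U\|_*^2$ for every fixed $U\in\Sym^d$.
\end{lemma}
\pf{lem:variance}
Put $G^{(j)}=\Pi_jG\Pi_j$, $D_j=\Pi_j-\Pi_{j-1}$ and $M_j=(\Pi_j+\Pi_{j-1})/2$. Success and the choice of $\rho$ give the first bound below. The second follows from $\sum_ih_{j(i)}\le2\tr P\le4Hd$:
\begin{equation}\label{levels}
\|G^{(j)}\|^2\le16h_j\rho,\qquad 1/\pi_i\le4Hd/h_{j(i)} .
\end{equation}
For each level $j$,
\[
\sum_{i:\,j(i)=j}(q_iw_i^\T+w_iq_i^\T)=D_jGM_j+M_jGD_j=G^{(j)}-G^{(j-1)} .
\]
Summing over $j$ gives $\E\widehat G=G$.

If $j(i)=j$, then $w_i=M_jG^{(j)}q_i$, so $\|w_i\|\le\|G^{(j)}\|$. By \eqref{levels} we get $\|\widehat G\|\le32Hd\sqrt{\rho/h_j}\le32d\sqrt{H\rho}$. Every square matrix $A$ satisfies $(A+A^\T)^2\preceq2AA^\T+2A^\T A$. Therefore
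\[
\sum_{i:\,j(i)=j}(q_iw_i^\T+w_iq_i^\T)^2\preceq2\|G^{(j)}\|^2D_j+2M_jG^{(j)}D_jG^{(j)}M_j\preceq4\|G^{(j)}\|^2I .
\]
By \eqref{levels}, each level contributes at most $256Hd\rho\,I$ to $\E\widehat G^2$. Finally, let $U=\sum_a\lambda_ax_ax_a^\T$ be a spectral decomposition. The Cauchy--Schwarz inequality gives $\la\widehat G,U\ra^2\le\|U\|_*\sum_a|\lambda_a|\,x_a^\T\widehat G^2x_a$, and the last claim follows.
\done

\subsection{Proof of Theorem~\ref{thm:main} (1)}
Condition on the run up to a good point $X^t$. We show that $X^{t+1}$ is good with probability at least $1-3\delta$. This suffices, since $3\delta N=1/4$ and $\Delta_N\le\ep$.

\emph{Total progress.} By induction on $k$, using Lemmas~\ref{lem:domain}(3), \ref{lem:descent}(3) and \ref{lem:search}, the iterates stay in $\Omega$, the value of $F$ never increases, $\Phi(Y_k)\le\Lambda d$, and \eqref{search} holds. Since $F\ge F(0)-\Lambda d$ on $\Omega$,
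\begin{equation}\label{progress}
\sum_k\min\{\rho_k,1\}\le\Lambda d .
\end{equation}
This holds whether or not the power method succeeds. At most $\Lambda d$ iterations lie outside $\cI$, so the safeguard is not triggered. The loop ends with $\cI\ne\emptyset$.

\emph{The comparison point.} Let $Y^\circ=\frac18B^{-1/2}(X^*-X^t)B^{-1/2}$. Then $\la B,Y^\circ\ra=0$ and $Y^\circ+C/8\succeq0$. Hence
\begin{equation}\label{comp}
\Phi(Y^\circ)\le d,\qquad X^\circ:=X(Y^\circ)=\tfrac78X^t+\tfrac18X^* .
\end{equation}
By \eqref{good}, $\|Y^\circ\|_*\le(\la B^{-1},X^*\ra+\tr C)/8\le475d/8\le R$, where $R:=60d$.

\emph{The random terms.} Write $G_k=\na F(Y_k)$. Let $W_k$ and $W'_k$ be the matrices $W(\Theta)$ and $W'(\Theta)$ of Lemma~\ref{lem:potential} at the start of iteration $k$. Then $Z_k=-4RW_k$ and $\|Z_k-Y^\circ\|_*\le9R$. Let $\chi_k=1$ if iteration $k$ is executed, $\rho_k\le1$, and all its runs of the power method succeed. Otherwise let $\chi_k=0$. This variable is determined before $\widehat G_k$ is drawn. Define
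\[
A_1=\sum_k\chi_k\la W_k',\widehat G_k^2\ra,\qquad A_2=\sum_k\chi_k\la G_k-\widehat G_k,Z_k-Y^\circ\ra .
\]
The terms of $A_1$ are nonnegative, and those of $A_2$ are martingale differences. Lemma~\ref{lem:variance} and \eqref{progress} give $\E A_1\le V$ and $\E A_2^2\le81R^2V$. So, with probability at least $1-3\delta$, every run of the power method succeeds and
\begin{equation}\label{event}
A_1\le V/\delta,\qquad A_2\le9R\sqrt{V/\delta}.
\end{equation}
We work on this event from now on.

\emph{The regret.} For $k\in\cI$, Lemma~\ref{lem:variance} gives $\|\widehat G_k\|\le\sqrt V$, so $\|\eta\widehat G_k\|\le1/(2p)$. Let $\Theta=\eta\sum_{k\in\cI}\widehat G_k$ be the final value of the accumulator. It satisfies $\|\Theta\|\le1$. Summing Lemma~\ref{lem:potential}(2) and using Lemma~\ref{lem:potential}(3), we get
\[
\frac{\|\Theta\|}2\le\frac{\log(2d)}p+\eta\sum_{k\in\cI}\la W_k,\widehat G_k\ra+4p\eta^2A_1 .
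\]
Multiply by $4R/\eta$, and note that $-\sum_{k\in\cI}\la\widehat G_k,Y^\circ\ra\le R\|\Theta\|/\eta$. With \eqref{event} and the definitions of $\eta$ and $p$, this gives
\begin{align*}
\sum_{k\in\cI}\la G_k,Z_k-Y^\circ\ra
&\le-\frac{R\|\Theta\|}\eta+\frac{4R\log(2d)}{p\eta}+16p\eta RA_1+A_2\\
&\le R\sqrt V\Big(-2p\|\Theta\|+8\log(2d)+\frac8\delta+\frac9{\sqrt\delta}\Big)
\le pR\sqrt V\,(1-2\|\Theta\|).
\end{align*}
If the loop ended with $\|\Theta\|>1/2$, the right side is negative. Otherwise $|\cI|=T$, and the right side is at most $Td/2$. In both cases \eqref{search} and $d\ge2$ give
\begin{equation}\label{VI}
\frac1{|\cI|}\sum_{k\in\cI}\la G_k,Y_k-Y^\circ\ra\le\frac d2+1\le d .
\end{equation}

\emph{The next point is good.} Write $X_k=X(Y_k)$. We use the convexity of $f$ and $\Phi$, and compute the barrier term exactly:
\[
\la G_k,Y_k-Y^\circ\ra\ge\frac{f(X_k)-f(X^\circ)}\mu+\big(\la X_k^{-1},X^\circ\ra-d\big)-\Phi(Y^\circ).
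\]
By \eqref{comp}, $X^\circ\succeq X^*/8$ and $(f(X^\circ)-f^*)/\mu\le56d$. Both $f$ and $X\mapsto\la X^{-1},X^*\ra$ are convex. Averaging over $k\in\cI$ and applying \eqref{VI} therefore gives
\[
\frac{f(X^{t+1})-f^*}\mu+\frac18\la(X^{t+1})^{-1},X^*\ra\le59d .
\]
Both terms on the left are nonnegative. Hence $f(X^{t+1})-f^*\le\frac{59}{64}\Delta_t\le\Delta_{t+1}$ and $\la(X^{t+1})^{-1},X^*\ra\le472d$. Lemma~\ref{lem:domain}(1) gives $X^{t+1}\succeq X^t/2$. So $X^{t+1}$ is good.
\done

\subsection{Proof of Theorem~\ref{thm:main} (2)}
By the safeguard, an outer iteration has at most $T+\Lambda d$ inner iterations. Since $\Delta_t>\ep$ for $t<N$, this number is $\Ot(d+\sqrt{dL/\ep})$. The function $F$ is examined only on $\Omega$, so all query points lie in $S$. It remains to show that an inner iteration needs $\Ot(1)$ queries.

The gradient of $Y\mapsto f(X(Y))$ is
\[
B^{1/2}\na f(X(Y))B^{1/2}-\la\na f(X(Y)),X^t\ra B ,
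\]
and the other terms of $F$ are known. So a product $\na F(Y)v$ takes one query, with $u=B^{1/2}v$ and $D=X^t$. The coordinate step and the sample use $\Ot(1)$ products. A bisection step takes one query, with $D=X(Z_k)-X(Y')$. We have $\|Z_k\|_*\le480d$ and, by induction, $\|Y'\|_*\le480d+k$. So there are $\Ot(1)$ bisection steps.

We must also keep these matrices admissible. Submitting the standard basis makes $X^0$ admissible, at a cost of $d$ queries. If $X^t$ is admissible, then so is $X(Y)$ whenever $Y$ is a combination of matrices $vv^\T$ for which $B^{1/2}v$ has been submitted. A coordinate step introduces one such $v$. The numerator of $W(\Theta)$ starts at zero. When $\Theta$ changes by a matrix of rank at most two, the numerator changes by a symmetric matrix of rank at most $4(p-1)$, because
\[
A^m-\widetilde A^m=\sum_{i=0}^{m-1}A^i(A-\widetilde A)\widetilde A^{m-1-i}.
\]
We submit $B^{1/2}v$ for each eigenvector $v$ of this change with a nonzero eigenvalue. Then $X(Z_k)$, $X(Y_k)$, $X(Y')$, the bisection points and $X^{t+1}$ are all admissible. This adds at most $4p=\Ot(1)$ queries per inner iteration.
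\done

\section{Proof of Theorem~\ref{thm:rand}}

The upper bound follows by running the best of three methods: FW with the Lanczos method, SpecCD with $\Delta_0=2L$, and the center of gravity method (see Section~\ref{sec:fw}). We prove two lower bounds, for large $d$ and $K$ and an absolute constant $c_1$:
\begin{align}
Q(d,K)&=\Omega(\min\{K^{3/2},d\}),\label{LB1}\\
Q(d,K)&=\Omega(\min\{\sqrt{dK},d^3\})\qquad\text{if }K\ge c_1d.\label{LB2}
\end{align}
If $K<c_1d$, then $d+\sqrt{dK}=O(d)$ and \eqref{LB1} gives the theorem. Otherwise $d+\sqrt{dK}=O(\sqrt{dK})$ and \eqref{LB2} gives it. The notation below is independent of Section~\ref{sec:alg}.

\subsection{Proof of \eqref{LB1}}
Let $G_m$ denote an $m\times m$ matrix of independent standard Gaussians, and let $W=G_nG_n^\T/n$. We use two known facts.
\begin{itemize}
\item (Conditional Wishart lemma \cite{BHSW20}.) Suppose an algorithm multiplies $W$ by $k<n$ adaptively chosen orthonormal vectors. Complete them to an orthonormal basis by a fixed rule, and let $W_1$ be the leading $k\times k$ block of $W$ in this basis. Then the Schur complement $W_2$ of $W_1$ has the law of $G_{n-k}G_{n-k}^\T/n$.
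\item (Szarek \cite{Sza91}.) There are absolute constants $C,c>0$ such that for $j\le n/2$, the $j$-th smallest eigenvalue of $W$ is at most $Cj^2/n^2$ with probability at least $1-Ce^{-cj^2}$.
\end{itemize}

\begin{lemma}\label{lem:wishart}
In the setting of the first fact, let $n\ge4$, $k\le n/2$ and $1/n\le s\le1$. Then $\E\log\det(I+sW_1^{-1})\le14k\sqrt s$.
\end{lemma}
\pf{lem:wishart}
We have $\det W=\det W_1\det W_2$. The Schur complement of $sI+W_1$ in $sI+W$ is at least $sI+W_2$, so $\det(sI+W)\ge\det(sI+W_1)\det(sI+W_2)$. Put $\sigma=ns\ge1$ and $h(m)=\E\log\det(I+\sigma(G_mG_m^\T)^{-1})$. It follows that
\begin{equation}\label{hdiff}
\E\log\det(I+sW_1^{-1})\le h(n)-h(n-k).
\end{equation}

Let $M=(\sigma I+G_mG_m^\T)^{-1}$. Gaussian integration by parts gives
\[
\E\tr(G_m^\T MG_m)=\E\big[m\tr M-\tr M\,\tr(G_m^\T MG_m)-\tr(G_m^\T M^2G_m)\big].
\]
Substituting $MG_mG_m^\T=I-\sigma M$ turns this into
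\[
m=\sigma\,\E(\tr M)^2+\sigma\,\E\tr M^2+(\sigma-1)\E\tr M .
\]
Hence $\tau_m:=\E\tr M\le\sqrt{m/\sigma}$.

Now build $G_m$ from $G_{m-1}$ in two steps, and follow $\det(\sigma I+GG^\T)$. Appending a Gaussian column $g$ gives a matrix $G'$ and multiplies the determinant by $1+g^\T(\sigma I+G_{m-1}G_{m-1}^\T)^{-1}g$. This factor has mean $1+\tau_{m-1}$. Appending a Gaussian row $z^\T$ multiplies it by $\sigma+\sigma z^\T(\sigma I+G'^\T G')^{-1}z$. Since
\[
\tr(\sigma I+G'^\T G')^{-1}=1/\sigma+\tr(\sigma I+G'G'^\T)^{-1}
\quad\text{and}\quad G'G'^\T\succeq G_{m-1}G_{m-1}^\T ,
\]
this factor has mean at most $1+\sigma(1+\tau_{m-1})$. Put $a=\sqrt\sigma(1+\tau_{m-1})\le\sqrt\sigma+\sqrt m$. The product of the two means is at most $a+a^2\le(\sqrt m+2\sqrt\sigma)^2$.

In the same passage from $m-1$ to $m$, the quantity $\E\log\det(GG^\T)$ grows by $\E\log\chi_m^2$. This is at least $-\log\E(1/\chi^2_m)=\log(m-2)$. By Jensen's inequality, for $n/2+1\le m\le n$,
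\[
h(m)-h(m-1)\le\log\frac{(\sqrt m+2\sqrt\sigma)^2}{m-2}\le4\sqrt{\frac\sigma m}+\frac2{m-2}\le4\sqrt{2s}+\frac8n\le14\sqrt s .
\]
Summing and using \eqref{hdiff} completes the proof.
\done

We now prove \eqref{LB1}. Let $m=\lfloor\min\{d^{1/3},\sqrt{K/11}\}\rfloor$, which we may take to be large, and let $n=m^3$. Consider
\[
f(X)=\la W\oplus I_{d-n},X\ra+\|X\|_F^2 .
\]
With probability at least $3/4$, we have $\|W\|\le9$ and the $m^2$ smallest eigenvalues of $W$ are at most $C/m^2$. On this event $f$ belongs to our class with $L=11$. The normalized projector onto the corresponding eigenvectors shows that $f^*\le(C+1)/m^2$. So a method with budget $q=Q(d,K)$ returns, with probability at least $1/2$, a point $\widehat X$ with
\[
f(\widehat X)\le\tau:=(C+2)/m^2 .
\]
Each of its queries can be answered with one product with $W$. Indeed, by admissibility the two scalar answers are determined by the products made so far.

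Let $\sum_ix_iy_iy_i^\T$ be a spectral decomposition of the leading $n\times n$ block of $\widehat X$. Put $s=8\tau$ and $r=\lfloor1/s\rfloor$. Make $r$ independent draws, each returning index $i$ with probability $x_i$ and nothing with the remaining probability. Multiply $W$ by the drawn vectors $y_i$.

Call $i$ \emph{useful} if $x_i\le s$ and $y_i^\T Wy_i\le s$. When $f(\widehat X)\le\tau$, we have
\[
\sum_ix_i\ge1-\tau\ge\tfrac34,\qquad\sum_ix_i^2\le\tau,\qquad\sum_ix_i\,y_i^\T Wy_i\le\tau .
\]
So the useful indices have total weight at least $\frac34-\frac18-\frac18=\frac12$. A useful index is drawn with probability $1-(1-x_i)^r\ge rx_i/2$. Overall, the expected number of distinct useful indices drawn is at least $r/8$.

Let $k=q+r$, and suppose $k\le n/2$. After orthonormalizing and padding, the whole procedure multiplies $W$ by exactly $k$ orthonormal vectors, whose span contains the drawn $y_i$. The function $\phi(\lambda)=\log(1+s/\lambda)$ is positive, decreasing and convex. So each drawn useful $y_i$ satisfies $y_i^\T\phi(W_1)y_i\ge\phi(y_i^\T Wy_i)\ge\log2$. The $y_i$ are orthonormal, so Lemma~\ref{lem:wishart} gives
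\[
\frac{r\log2}8\le\E\tr\phi(W_1)\le14k\sqrt s .
\]
Thus $k=\Omega(m^3)$, which also holds if $k>n/2$. Since $r\le m^2$, we conclude that $q=\Omega(m^3)$.
\done

\subsection{Proof of \eqref{LB2}}
We use \cite[Theorem 2.1]{Dorn26} in the following form. Let $0<\ep\le R^2/32$. Suppose a randomized algorithm sees only function values. Suppose it finds an $\ep$-minimizer, with probability at least $2/3$, of every positive definite quadratic $g$ on $\R^n$ with $\na^2g\preceq I$ and minimizer $\|y^*\|\le R$. Then it needs at least $\frac n{4096}\min\{n,R/\sqrt\ep\}$ values.

Let $n=d(d+1)/2-1$, and let $U$ be a uniformly random linear isometry from $\R^n$ onto the traceless symmetric matrices with the Frobenius norm. A standard Gaussian element $A$ of this space has $\E\|A\|=O(\sqrt d)$ and $\E\|A\|_F=\Omega(d)$. Its direction is independent of its length. Hence $\E\|Uy^*\|=O(R/\sqrt d)$. Take $R=c_2/\sqrt d$ with a small absolute constant $c_2\le1$. Then $\|Uy^*\|\le1/d$ with probability at least $11/12$, and on that event $I/d+Uy^*\in S$.

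Given $g$, define $f(X)=g(U^*X)$, where $U^*$ is the adjoint of $U$. This function is convex and $1$-smooth. On $S$ it satisfies $\|\na f(X)\|\le\|U^*X-y^*\|\le2$, so it belongs to our class with $L=2$. Since $U^*I=0$, we have $f^*=\min g$ on the above event. A method with budget $Q(d,K)$ therefore gives a $(2/K)$-minimizer $U^*\widehat X$ of $g$ with probability at least $\frac34-\frac1{12}=\frac23$.

A query consists of one value and $d+1$ directional derivatives of $g$. Central differences are exact for quadratics, so it can be answered with $2d+3$ values. If $K\ge64d/c_2^2$, the cited theorem applies and gives
\[
(2d+3)\,Q(d,K)\ge\frac n{4096}\min\Big\{n,\ c_2\sqrt{\frac K{2d}}\Big\}.
\]
This proves \eqref{LB2}.
\done

\section{Proof of Theorem~\ref{thm:det}}

The upper bound is given by the accelerated gradient method (see Section~\ref{sec:fw}). For the lower bound, let $k=\lfloor c_3\sqrt K/\log d\rfloor$ with a small absolute constant $c_3$. For $c_0$ large enough, $3\le k\le d/32$. Put
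\[
a=\sqrt{2k\log(2d)},\qquad\gamma=\frac1{24ka},\qquad\nu=1+\frac1{\log k}.
\]
We show that $(k-1)\lfloor d/2\rfloor$ queries are not enough.

\emph{The objective.} For $y\in\R^k$, let $\psi(y)$ be the maximum of $\la\pi,y\ra-\frac\gamma2\|\pi\|_\nu^2$ over probability vectors $\pi$. Then $\max_jy_j-\gamma/2\le\psi(y)\le\max_jy_j$. The function $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-strongly convex in $\|\cdot\|_\nu$, and $\|\cdot\|_1\le e\|\cdot\|_\nu$ on $\R^k$. So the maximizer $\pi(y)=\na\psi(y)$ is Lipschitz from $\ell_\infty$ to $\ell_1$, with constant $L:=e^2\gamma^{-1}\log k\ge1$. The partial derivatives of $\frac12\|\pi\|^2_\nu$ at a probability vector lie in $[0,1]$. The optimality conditions therefore give
\begin{equation}\label{local}
\pi_j(y)=0\quad\text{whenever}\quad y_j<\max_iy_i-\gamma .
\end{equation}
For symmetric matrices with $\|A_j\|\le1$, define
\[
f(X)=\psi\big((\la A_j,X\ra-2j\gamma)_{j\le k}\big),\qquad\text{so that}\quad \na f(X)=\sum_j\pi_jA_j .
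\]
This function is convex and $L$-smooth, and $\|\na f\|\le1\le L$.

\emph{The adversary.} Split the queries into $k-1$ blocks of $\lfloor d/2\rfloor$, and let block $k$ be empty. During block $j$, answer as if $A_i=0$ for all $i\ge j$. After block $j$, choose $A_j$ such that
\begin{itemize}
\item[(i)] $A_ju=0$ for every vector $u$ submitted in block $j$;
\item[(ii)] $u^\T A_ju=0$ for every vector $u$ submitted earlier;
\item[(iii)] $A_j$ is orthogonal to $I,A_1,\dots,A_{j-1}$ and, if $j=k$, to the output $\widehat X$.
\end{itemize}
By admissibility, $\la A_i,X\ra=\la A_i,D\ra=0$ for every query in block $j$ and every $i\ge j$. At such a query, \eqref{local} gives $\pi_i=0$ for $i>j$, and (i) gives $A_ju=0$. So all answers agree with the final $f$.

Condition (i) confines $A_j$ to the symmetric matrices on a subspace of dimension at least $d/2$. Conditions (ii) and (iii) are at most $kd$ further linear equations. Take an extreme point of the set of solutions with $\|A_j\|\le1$, and suppose that $m$ of its eigenvalues on this subspace lie in $(-1,1)$. Then $m(m+1)/2\le kd$. Otherwise some nonzero matrix supported on their eigenspaces would solve the equations, and small multiples of it could be both added and subtracted (this is the argument of \cite{Pat98}). Hence $m\le d/4$, and so $\|A_j\|_F^2\ge d/4$.

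The sign of $A_j$ is still free. Put $\lambda=a/k$ and $M_j=A_1+\dots+A_j$. Averaging \eqref{GT} over the two signs shows that one of them gives
\[
\tr\cosh(\lambda M_j)\le e^{\lambda^2/2}\tr\cosh(\lambda M_{j-1}).
\]
With these signs, $\|M_k\|\le\log(2d)/\lambda+k\lambda/2=a$.

\emph{The gap.} The point $X^\circ=(I-M_k/a)/d$ lies in $S$. It satisfies $\la A_j,X^\circ\ra\le-1/(4a)$ for all $j$, so $f^*\le-1/(4a)$. On the other hand, $\la A_k,\widehat X\ra=0$ gives $f(\widehat X)>-3k\gamma=-1/(8a)$. Hence
\[
f(\widehat X)-f^*>\frac1{8a}=\frac L{384e^2k^2\log k\,\log(2d)}\ge\frac LK
\]
when $c_3$ is small enough.
\done

\section{Technical results}

We use the Golden--Thompson and Lieb--Thirring inequalities \cite[Chapter IX]{Bha97}:
\begin{align}
\tr e^{A+A'}&\le\tr(e^Ae^{A'})&&\text{for symmetric }A,A',\label{GT}\\
\tr(A^{1/2}A'A^{1/2})^p&\le\tr(A^pA'^p)&&\text{for }A,A'\succeq0\text{ and integers }p\ge1.\label{LT}
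\end{align}

\begin{lemma}\label{lem:power}
Let $M$ be a symmetric operator on a Euclidean space of dimension between $1$ and $d$, and let $\beta\in(0,1/2)$. With $O(\log(d/\beta))$ products with $M$, one can find a unit vector $v$ such that $|v^\T Mv|\ge\|M\|/2$ with probability at least $1-\beta$.
\end{lemma}
\pf{lem:power}
Let $g$ be a uniformly random unit vector, $s=\lceil\log_2(\sqrt d/\beta)\rceil$ and $w=M^{s-1}g$. Compress $M$ to the span of $w$ and $Mw$, and return a unit eigenvector for an eigenvalue of largest modulus. If $w=0$, return $g$.

We may assume $M\ne0$. With probability at least $1-\beta$, the component of $g$ along a fixed dominant eigenvector of $M$ is at least $\beta/\sqrt d$ in absolute value. By the Cauchy--Schwarz inequality, the ratios $\|M^ig\|/\|M^{i-1}g\|$ are nondecreasing in $i$. Hence $\|Mw\|/\|w\|\ge\|M^sg\|^{1/s}\ge\|M\|/2$. The compression has norm at least $\|Mw\|/\|w\|$.
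\done

\begin{lemma}\label{lem:potential}
Let $\Psi$ and $W$ be as in \eqref{defW}, and put $W'(\Theta)=[(I+\Theta)^{p-1}+(I-\Theta)^{p-1}]/(2\Psi(\Theta))$.

(1) If $\|\Theta\|\le1/2$, then $\|W(\Theta)\|_*\le2$, $W'(\Theta)\succeq0$ and $\tr W'(\Theta)\le1$.

(2) If $\|\Theta\|\le1/2$ and $\|\Gamma\|\le1/(2p)$, then
\[
\tfrac1p\log\Psi(\Theta+\Gamma)\le\tfrac1p\log\Psi(\Theta)+\la W(\Theta),\Gamma\ra+4p\la W'(\Theta),\Gamma^2\ra .
\]

(3) We have $\Psi(0)=2d$, and $\frac1p\log\Psi(\Theta)\ge\|\Theta\|/2$ whenever $\|\Theta\|\le1$.
\end{lemma}
\pf{lem:potential}
(1) Since $I\pm\Theta\succeq I/2$, we have $\tr(I\pm\Theta)^{p-1}\le2\tr(I\pm\Theta)^p$.

(2) Put $A=I+\Theta$ and $\widetilde\Gamma=A^{-1/2}\Gamma A^{-1/2}$, so that $\|\widetilde\Gamma\|\le1/p$. For $|x|\le1/p$ we have $(1+x)^p\le1+px+p^2x^2$. By \eqref{LT},
\[
\tr(A+\Gamma)^p\le\tr\big(A^p(I+\widetilde\Gamma)^p\big)\le\tr A^p+p\la A^{p-1},\Gamma\ra+p^2\la A^{p-1},\Gamma A^{-1}\Gamma\ra .
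\]
Also $\Gamma A^{-1}\Gamma\preceq2\Gamma^2$. Adding the same bound for $-\Theta$ and $-\Gamma$ gives
\[
\Psi(\Theta+\Gamma)\le\Psi(\Theta)\big(1+p\la W(\Theta),\Gamma\ra+4p^2\la W'(\Theta),\Gamma^2\ra\big).
\]
Now take logarithms and use $\log(1+x)\le x$.

(3) We have $\Psi(\Theta)\ge(1+\|\Theta\|)^p$, and $\log(1+x)\ge x/2$ on $[0,1]$.
\done

\begin{thebibliography}{99}\small
\bibitem{AHHL17} Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. In \emph{NeurIPS}, 2017.
\bibitem{AO17} Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In \emph{ITCS}, 2017.
\bibitem{BN23} A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191, 2023.
\bibitem{Bha97} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BHSW20} M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In \emph{COLT}, 2020.
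\bibitem{Bub15} S. Bubeck. Convex optimization: Algorithms and complexity. \emph{Foundations and Trends in Machine Learning}, 8, 2015.
\bibitem{CDST19} Y. Carmon, J. Duchi, A. Sidford, and K. Tian. A rank-1 sketch for matrix multiplicative weights. In \emph{COLT}, 2019.
\bibitem{Dorn26} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
\bibitem{Gar26} D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569, 2026.
\bibitem{GDG22} E. Gorbunov, P. Dvurechensky, and A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. \emph{SIAM Journal on Optimization}, 32, 2022.
\bibitem{GN15} C. Guzm\'an and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.
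\bibitem{HKR20} F. Hanzely, D. Kovalev, and P. Richt\'arik. Variance reduced coordinate descent with acceleration: New method with a surprising application to finite-sum problems. arXiv:2002.04670, 2020.
\bibitem{Haz08} E. Hazan. Sparse approximate solutions to semidefinite programs. In \emph{LATIN}, 2008.
\bibitem{Jag13} M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{JS10} M. Jaggi and M. Sulovsk\'y. A simple algorithm for nuclear norm regularized problems. In \emph{ICML}, 2010.
\bibitem{JKZ26} S. Jiang, R. Kyng, and G. Z\"ocklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.
\bibitem{KRJ10} A. Kleiner, A. Rahimi, and M. Jordan. Random conic pursuit for semidefinite programming. In \emph{NeurIPS}, 2010.
\bibitem{KW92} J. Kuczy\'nski and H. Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM Journal on Matrix Analysis and Applications}, 13, 1992.
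\bibitem{LS15} Y. T. Lee and H. Sun. Constructing linear-sized spectral sparsification in almost-linear time. In \emph{FOCS}, 2015.
\bibitem{MW23} R. Mazumder and H. Wang. A cyclic coordinate descent method for convex optimization on polytopes. arXiv:2303.07642, 2023.
\bibitem{Nes07} Y. Nesterov. Smoothing technique and its applications in semidefinite optimization. \emph{Mathematical Programming}, 110, 2007.
\bibitem{Nes12} Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM Journal on Optimization}, 22, 2012.
\bibitem{NGGD21} Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky. Primal-dual accelerated gradient methods with small-dimensional relaxation oracle. \emph{Optimization Methods and Software}, 36, 2021.
\bibitem{Pat98} G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Mathematics of Operations Research}, 23, 1998.
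\bibitem{SAR18} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{Sza91} S. Szarek. Condition numbers of random matrices. \emph{Journal of Complexity}, 7, 1991.
\bibitem{Wu26} W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.
\bibitem{YTFUC21} A. Yurtsever, J. Tropp, O. Fercoq, M. Udell, and V. Cevher. Scalable semidefinite programming. \emph{SIAM Journal on Mathematics of Data Science}, 3, 2021.
\bibitem{Zha26} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
\end{thebibliography}

\end{document}
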